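# When Is Bidirectional Exponential Family Attention a Joint Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidirectional attention specifies the distribution of each observation given all the others. These conditionals need not belong to any joint distribution. This paper studies when they do, for one softmax attention layer with a linear read-out. We show that a joint distribution forces attention to be *quantized*: with $H$ non-redundant heads and sequences longer than a polynomial in $H$, each head can give the vocabulary at most $H+1$ distinct weights. The bound is sharp, and it holds for every vocabulary size and every choice of additive positional embeddings. With one head, the only possible laws are pairwise Markov random fields and one family whose log-probability is a digamma function of a token count. Without positional embeddings, we list the possible laws for every $H$ and give the exact number of heads that each requires. Finally, for position-free models whose attention is not quantized, the best attainable distance to a joint distribution at length $I$ has exact order $I^{-H}$.

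## 1 Introduction

Exponential family attention (EFA; Wibisono and Wang, 2025) uses self-attention to compute the natural parameter of an observation from its context. Its unidirectional version defines a joint distribution by the chain rule. Its bidirectional version, which is needed for unordered baskets and spatial data, supplies one full conditional per position and is fitted by pseudo-likelihood.

A family of full conditionals is called *compatible* if some joint distribution has exactly these conditionals. Compatibility is what allows the fitted model to be read as one distribution and sampled by Gibbs sampling. Trained masked models are known to violate it (Goyal et al., 2022; Sana et al., 2026). This leaves open whether the architecture could have been compatible, and at what cost.

**Compatibility and learned relevance.** EFA differs from a linear latent factor model because it learns how relevant each context observation is. We ask how much of this freedom remains when the conditionals must come from a joint distribution. One might expect that none remains, or that a symmetry constraint on the value matrices restores compatibility. Both expectations are wrong. Attention may depend on content, but only through a small number of levels, and the number of heads limits the number of levels.

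**Ingredients of the analysis.** The argument has three parts. (1) Each head is a ratio of two functions that are additive over positions. (2) After a bounded number of positions are frozen, compatibility extends from discrete sequences to an identity between rational functions. (3) Changing one token moves the poles of these functions by the change in its attention weight. The prediction of that token must reproduce the moved poles, and each pole needs its own head.

**This work.** We prove the quantization theorem for arbitrary position-dependent weights and values (Theorem 1). We then determine the laws available to one head (Theorem 2) and to any number of position-free heads (Theorem 3). We also find the optimal rate of approximate compatibility (Theorem 4). Appendix A discusses related work on conditional specification, masked language models, and the additive Ore–Sato theorem, which is the closest mathematical precedent.

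## 2 Bidirectional EFA and compatibility

This section describes the model (Section 2.1) and the constraint that a joint distribution places on it (Section 2.2).

### 2.1 One layer of bidirectional attention

Consider sequences $x\in[D]^I$. Each token $a$ has a sufficient statistic, or center embedding, $\delta_a\in\mathbb R^d$. An $H$-head model has conditionals $q_i(a\mid x_{-i})\propto\exp \ell_{i,a}(x)$, where

$$
\ell_{i,a}=\theta_{i,a}+\delta_a^\top\kappa_i,\qquad
\kappa_i=\sum_{h=1}^H\frac{w^h_{ii}v^h_{ii}+\sum_{j\ne i}w^h_{ij}(x_j)\,v^h_{ij}(x_j)}{w^h_{ii}+\sum_{j\ne i}w^h_{ij}(x_j)}. \tag{1}
$$

The *weights* $w>0$ are exponentiated attention scores, the *values* $v$ lie in $\mathbb R^d$, and the index $ii$ refers to the mask token. The bias $\theta$ accounts for a residual connection or a base measure.

Call a function *additive* if it has the form $c+\sum_jF_j(x_j)$. Its *support* is the set of positions on which it depends. Equation (1) can be written as

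$$
\ell_{i,a}=\theta_{i,a}+\sum_{h=1}^H P^h_{i,a}/Z^h_i,
$$

where $P^h_{i,a}$ and $Z_i^h>0$ are additive and do not depend on $x_i$.

We consider three nested classes.

1. In the **general model**, the weights and values are arbitrary. This covers relative and rotary position encodings.
2. With **additive positional embeddings**, as in EFA, the score of token $a$ at position $j$ is bilinear in $\beta_a+\mathbf p_j$ and $\beta_{\texttt{[MASK]}}+\mathbf p_i$. Here $\beta$ and $\mathbf p$ are the token and positional embeddings. The weights therefore factor as $w^h_{ij}(a)=\pi^h_{ij}\,u^h_i(a)$ with positive factors. We call $u_i^h$ the *content weights*.
3. In the **position-free model**, used for unordered baskets, no parameter depends on position. Head $h$ has a weight vector $w^h\in(0,\infty)^D$ and a mask weight.

A nonempty set of heads is *idle* at position $i$ if its total contribution to every log-odds $\ell_{i,a}-\ell_{i,a'}$ is independent of $x$. The model is *reduced* at $i$ if no set is idle there. Idle heads can be deleted and absorbed into the bias, so nothing can be said about their weights.

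### 2.2 What compatibility means for EFA

**Definition 1 (Compatibility).** The model is *compatible* if there is a distribution $p$ on $[D]^I$ whose full conditionals are $q_1,\dots,q_I$.

Since the $q_i$ are positive, such a $p$ is positive and unique. Take positions $j\ne k$ and log-odds $f=\ell_{j,a'}-\ell_{j,a}$ and $g=\ell_{k,b'}-\ell_{k,b}$. Compatibility implies the classical *rectangle identity*

$$
f|_{x_k=b'}-f|_{x_k=b}=g|_{x_j=a'}-g|_{x_j=a}, \tag{2}
$$

because both sides equal the same mixed difference of $\log p$.

## 3 Examples of compatible attention

We give three constructions. Section 4 shows that, without positional embeddings, they are essentially the only ones.

**Example 1 (Pairwise laws).** A head whose weights ignore the tokens has additive logits. If the resulting couplings are symmetric, these are the logits of a pairwise Markov random field, or generalized Potts model (Rende et al., 2024).

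**Example 2 (Ratio laws).** Let $p(x)\propto\exp\{\sum_jc_{x_j}/\sum_jw_{x_j}\}$ with $w>0$. A head with weights $w$ and mask weight $t$ can compute the logits of all tokens $a$ with $w_a=t$. One head per distinct value of $w$ therefore suffices.

**Example 3 (Digamma laws).** Let $\psi=\Gamma'/\Gamma$, so that $\psi(z+1)-\psi(z)=1/z$. Give each token a grade $\sigma_a\in\{0,\dots,H\}$, fix $\alpha>0$ and $\gamma\neq 0$, and set

$$
p(x)\propto\exp\Big\{\gamma\,\psi\Big(\alpha+\sum_j\sigma_{x_j}\Big)\Big\}.
$$

Up to a term that does not depend on $a$, the logits are

$$
\ell_{i,a}=\gamma\sum_{h=1}^H\frac{\mathbf 1\{\sigma_a\ge h\}}{\alpha+h-1+\sum_{j\ne i}\sigma_{x_j}}.
$$

This is model (1) with $d=H$ and $\delta_a=(\mathbf 1\{\sigma_a\ge h\})_{h\le H}$. For small $\eta>0$, head $h$ has weights $\sigma_a+\eta$ and mask weight $\alpha+h-1-(I-1)\eta$, and only the mask has a nonzero value. Thus $H$ heads can support $H+1$ attention levels.

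## 4 Theoretical results

We first bound the number of attention levels (Section 4.1). We then identify the joint laws (Sections 4.2 and 4.3) and study approximate compatibility (Section 4.4). The length thresholds in Theorems 1 to 3 do not depend on the vocabulary size or the embedding dimension.

### 4.1 Compatibility quantizes attention

Our main result is the following. Its proof is in Appendix C.

**Theorem 1 (Quantization of attention).** *Suppose the general model is compatible and is reduced at position $i$. Let $\rho=\min(H,d)$. For each head $h$, there are fewer than $500H^5$ positions $j$ at which $w^h_{ij}$ takes more than $\rho+1$ values.*

*In particular, with additive positional embeddings and $I>500H^5$, each content weight $u_i^h$ takes at most $\rho+1$ values.*

**Remark 1 (Sharpness).** Example 3 with grades $0,\dots,\rho$ attains the bound at every length. If $H>\rho$, split one head into equal parts. If $d>\rho$, pad $\delta_a$ with zeros. We have not optimized the threshold $500H^5$.

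**Remark 2 (Other exponential families).** The theorem also covers the one-layer value component of EFA with an affine unembedding, conditionally on the items. Take $\delta_y=t(y)$, the sufficient statistic, and suppose that a positive joint density has the model's conditionals everywhere. Now restrict to a finite set of observations that witnesses both reducedness and the distinct weights. With a scalar sufficient statistic, at most two levels are possible, however many heads are used.

### 4.2 The joint laws of a single head

The next result applies to the basic bidirectional model of Wibisono and Wang (2025, Section 2.1). Its proof is in Appendix D.

**Theorem 2 (Single-head dichotomy).** *Let $H=1$ and $I\ge50$. Suppose a model with additive positional embeddings is compatible with $p$. Then one of the following holds.*

1. *At each position $i$, either $u_i$ is constant or the head is idle. In this case $p$ is a pairwise Markov random field.*
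2. *There are a nonempty proper subset $A\subset[D]$, constants $\alpha>0$ and $\gamma\ne0$, and functions $\phi_j$ such that*
$$
p(x)\propto\exp\Big\{\sum_j\phi_j(x_j)+\gamma\,\psi\big(\alpha+\#\{j:x_j\in A\}\big)\Big\}.
$$
*In this case every $u_i$ is constant on $A$ and on its complement, and $\pi_{ij}$ is the same for all $j\ne i$.*

Every law in the second case is realized by Example 3 with a bias. Wherever a compatible single head affects predictions, its context weights can therefore vary with position or with content, but not with both.

### 4.3 The joint laws of position-free models

Let $n(x)\in\mathbb Z^D$ be the vector of token counts. Write $\mathcal A_N=\{n\in\mathbb R^D:\sum_an_a=N\}$, and let $\Sigma_N$ be its nonnegative part. Call a function on $\mathcal A_I$ an *attention energy* if it is a finite sum

$$
E(n)=Q(n)+\sum_\nu\frac{L_\nu(n)}{Y_\nu(n)}+\sum_\nu\gamma_\nu\,\psi(\alpha_\nu+\sigma_\nu\cdot n). \tag{3}
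$$

Here $Q$ is a polynomial of degree at most two, $L_\nu$ and $Y_\nu$ are affine, $Y_\nu>0$ on $\Sigma_I$, $\alpha_\nu>0$, and $\sigma_\nu\in\mathbb Z_{\ge0}^D$.

The differences $E(n+e_a)-E(n+e_b)$ are rational functions on $\mathcal A_{I-1}$. Define the *cost* of $E$ as the number of hyperplanes on which at least one of them has a pole, plus one if $Q$ is not affine.

**Theorem 3 (Classification without positional embeddings).** *Let $I\ge3H+2$, and leave $d$ unrestricted.*

1. *A law $p$ has the conditionals of a position-free $H$-head model if and only if $p(x)\propto\exp E(n(x))$ for an attention energy of cost at most $H$.*
2. *In a reduced compatible position-free model, each $w^h$ takes at most $H+1$ values. If some $w^h$ takes $H+1$ values, they are equally spaced, and $\log p$ is that of Example 3 plus an affine function of $n$.*

The proof is in Appendix E. For instance, consider two heads and sequences of length ten over 63 items. A reduced compatible model can give these items at most three different weights per head.

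### 4.4 Approximate compatibility

We now fix a position-free model and let $I$ grow. Its distance from compatibility is

$$
\varepsilon_I=\inf_{p>0}\ \max_{i,x}\ \big|\log p(x_i\mid x_{-i})-\log q_i(x_i\mid x_{-i})\big|.
$$

As the token frequencies tend to $\mu$, the contribution of head $h$ to the logits tends to $A_h\mu/(w^h\cdot\mu)$ for a fixed matrix $A_h$. Call a weight vector $w$ *visible* if the heads with $w^h$ proportional to $w$ together contribute a nonconstant function of $\mu$ to some limiting log-odds.

**Theorem 4 (Optimal rate of approximate compatibility).**

1. *If an $H$-head position-free model has a visible weight vector with at least $H+2$ values, then $\liminf_{I\to\infty}I^H\varepsilon_I>0$.*
2. *For every nonconstant $w\in(0,\infty)^D$, there is an $H$-head position-free model in which $w$ is visible and $\varepsilon_I=O(I^{-H})$. The approximating law is $p(x)\propto(\sum_jw_{x_j})^{I-1}$.*

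The proof is in Appendix F. As long as there are at least $H+2$ levels, each additional head improves the best rate by exactly one power of $I$.

## 5 Discussion

For one attention layer with a linear read-out, incompatibility is a property of the architecture. On long sequences, no choice of values, biases, or additive positional embeddings makes a reduced model compatible once a head distinguishes more than $H+1$ levels of content. Compatible models beyond pairwise fields do exist, and they have explicit log-probabilities.

The results have three limitations. First, the linear read-out is essential. One head can output $1/(1+\sum_{j\ne i}w_{x_j})$, and a nonlinear map can turn this number into the logits of $\exp F(\sum_jw_{x_j})$ for any $F$ and $w$. Second, we use the sample space $[D]^I$ on which the softmax conditionals are defined, and $\varepsilon_I$ is a worst case over it. Baskets without repeats and average-case errors need a separate analysis. Third, we do not treat stacked layers, which are used in most of the experiments of Wibisono and Wang (2025).

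---

# SUPPLEMENTARY MATERIAL

## A Related work

This paper connects four lines of work.

**Conditional specification.** Besag (1974) and Arnold and Press (1989) developed the basic compatibility criteria, of which (2) is one form. Besag (1974) and Yang et al. (2015) showed that compatible exponential family conditionals have natural parameters that are multi-affine in the sufficient statistics. This is a strong restriction for Gaussian and Poisson data. It is no restriction for unconstrained categorical conditionals, since every function of a sequence is multi-affine in the token indicators. Our bound in terms of $H$ comes from the attention architecture.

**Masked language models.** Wang and Cho (2019) proposed reading BERT as a Markov random field. Goyal et al. (2022) and Torroba Hennigen and Kim (2023) explained that its conditionals need not be compatible and constructed substitute joint laws. Sana et al. (2026) measured violations of (2) in trained models. Kim (2026) described order dependence by a curl and listed finite capacity among its sources. These works do not determine which parameters of an attention architecture are compatible.

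**Attention and pairwise models.** Bhattacharya et al. (2020) and Rende et al. (2024) related content-independent attention to Potts models. Theorem 2 gives a converse, with one exceptional family. The ratio form of a masked head appears in Wibisono and Wang (2023, Lemma 1). Viswanathan et al. (2026) used the same form to study expressivity on Boolean inputs.

**Wilf–Zeilberger forms.** A tuple of rational functions with $\Delta_af_b=\Delta_bf_a$ is called a rational Wilf–Zeilberger form. The additive Ore–Sato theorem of Chen et al. (2024) decomposes every such form into the differences of one rational function and sums along integer directions. It accounts for the general shape of (3), and we do not claim that principle as new. Theorem 3 adds the connection to attention, the exact admissible terms, and the head count, and we prove it directly. The Ore–Sato theorem does not apply to Theorems 1 and 2, where the logits are not functions of counts.

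## B From discrete identities to polynomial identities

Fix $U\subseteq[I]$ and freeze the tokens outside $U$. Replace the indicators $\mathbf 1\{x_m=a\}$, for $m\in U$ and $2\le a\le D$, by real variables $y_{ma}$. An additive function $F$ becomes an affine function of $y$. Its linear part, denoted $F^U$, does not depend on the frozen tokens.

The next lemma discards sparse linear forms, a device familiar from Littlewood–Offord theory.

**Lemma 1 (Freezing).** *Let $\mathcal F$ be spanned by the constants and $R$ additive functions. Let $N\ge1$ and $J\subseteq[I]$. There is a set $U\subseteq[I]\setminus J$, omitting at most $|J|+(N-1)R$ positions, with the following property. If $\Phi(y)$ is a polynomial of degree at most $N$ in the forms $F^U$, $F\in\mathcal F$, and $\Phi$ vanishes at every token configuration on $U$, then $\Phi$ vanishes identically.*

*Proof.* Start with $U=[I]\setminus J$. While some nonzero $F^U$ involves at most $N-1$ positions, remove those positions from $U$. Each removal lowers the dimension of $\{F^U:F\in\mathcal F\}$, so there are at most $R$ removals.

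Suppose $\Phi\neq0$. It is not constant, so it has degree $e$ in $y$ with $1\le e\le N$. Let $B$ be its $e$-th derivative, a symmetric multilinear form. In each argument, with the others fixed, $B$ is one of the forms $F^U$. Taking differences of $\Phi$ at $e$ distinct positions shows that $B$ vanishes on coordinate vectors that belong to distinct positions.

Suppose $B$ vanishes whenever its first $t$ arguments are arbitrary and the rest are coordinate vectors of distinct positions. Fix all arguments except the $(t+1)$-st in this way. The resulting form involves at most $e-t-1\le N-1$ positions, so it is zero. Induction on $t$ gives $B=0$, a contradiction. ∎

## C Proof of Theorem 1

*Proof.* Fix a head at position $i$, with denominator $Z$ and weights $w_j$. Let $G$ be the set of positions $j$ at which $w_j$ takes at least $\rho+2$ values. Suppose that $|G|\ge500H^5$.

**Step 1: Selecting finitely many functions.** For a token $c$, let $N_c\subseteq\mathbb R^H$ be the subspace of vectors $\lambda$ such that

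$$
\sum_h\lambda_h(P^h_{i,c}-P^h_{i,1})/Z^h_i
$$

is constant. By dimension, there is a set $C$ of at most $H$ tokens with $\bigcap_{c\in C}N_c=\bigcap_{c\in[D]}N_c$. The model is reduced at $i$, so this intersection contains no nonzero vector with entries in $\{0,1\}$. Let $\mathcal F_i$ be spanned by the constants, the $Z_i^h$, and the $P^h_{i,c}-P^h_{i,1}$ with $c\in C$.

For each $j\in G$, select $\rho+2$ tokens with distinct values of $w_j$. Let $\mathcal F_j$ be spanned by the constants, the $Z_j^h$, and the differences $P^h_{j,a}-P^h_{j,a'}$ for selected tokens $a,a'$. Each of these spaces, including $\mathcal F_i$, has dimension at most $3H^2$ modulo constants.

**Step 2: Selecting two positions.** For $j\in G$, consider the members of $\mathcal F_i+\mathcal F_j$ whose support has size at most $36H^3$. Let $\Lambda_j$ be the union of their supports. Choosing a basis among these members shows that $|\Lambda_j|\le216H^5$. Since $216H^5|G|<\binom{|G|}2$, there are distinct $j,k\in G$ with $j\notin\Lambda_k$ and $k\notin\Lambda_j$.

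Apply Lemma 1 to $\mathcal F_i+\mathcal F_j+\mathcal F_k$, with $N=4H$ and $J=\{i,j,k\}$. The resulting set $U$ omits at most $3+(4H-1)9H^2\le36H^3$ positions. Put $S=Z^U$. It is nonzero because $U$ meets $G$. We obtain two facts.

(a) For any two of $i,j,k$, and for the log-odds selected in Step 1, identity (2) holds as an identity of rational functions of $y$. Indeed, it contains $4H$ fractions, and clearing denominators gives a polynomial covered by Lemma 1.

(b) Changing $x_j$ from $a$ to $a'$ acts on all of $\mathcal F_i+\mathcal F_k$ as one translation $y\mapsto y+\xi$, with $S(\xi)=w_j(a')-w_j(a)$. The same holds with $j$ and $k$ exchanged.

To prove (b), take $F\in\mathcal F_i+\mathcal F_k$ with $F^U=0$. Its support has size at most $36H^3$, so it lies in $\Lambda_k$, and $F$ does not depend on $x_j$. The change in a general $F\in\mathcal F_i+\mathcal F_k$ is therefore a linear function of $F^U$. Hence it equals $F^U(\xi)$ for some $\xi$ independent of $F$. Taking $F=Z$ gives the value of $S(\xi)$.

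**Step 3: Finding a pole.** For a rational function $f(y)$, let $\operatorname{top}f$ be the largest real $\tau$ such that $S-\tau$ divides the reduced denominator of $f$. Set $\operatorname{top}f=-\infty$ if there is none. Then

$$
\operatorname{top}f(\cdot+\xi)=\operatorname{top}f-S(\xi),\qquad
\operatorname{top}\big(f(\cdot+\xi)-f\big)=\operatorname{top}f\quad\text{if }S(\xi)>0. \tag{4}
$$

Let $\mathcal H$ be the set of heads at $i$ for which $(Z_i^h)^U$ is a nonzero multiple of $S$. It is nonempty. By Step 1, there is $c\in C$ such that

$$
f^*=\sum_{h\in\mathcal H}(P^h_{i,c}-P^h_{i,1})/Z^h_i
$$

is not constant on $[D]^I$.

Suppose $\operatorname{top}f^*=-\infty$ for every choice of frozen tokens. Then $f^*$ is always a polynomial in $y$. As a rational function it has degree at most zero, so it is constant in $y$. This constant is its limit along a ray on which $S\ne0$. The limit depends only on linear parts, and hence not on the frozen tokens. Thus $f^*$ is constant, a contradiction.

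Fix frozen tokens for which $\operatorname{top}f^*$ is finite. Heads outside $\mathcal H$ have no pole of the form $S=\tau$, so $f=\ell_{i,c}-\ell_{i,1}$ has finite top. By (b), this remains true for all values of $x_j$ and $x_k$.

**Step 4: Counting poles.** Let $a_0,\dots,a_{\rho+1}$ be the selected tokens at $j$, in increasing order of $w_j$. Let $b,b'$ be selected tokens at $k$ with $w_k(b)<w_k(b')$. Put $g=\ell_{k,b'}-\ell_{k,b}$ and set $x_j=a_0$. By (a),

$$
f|_{x_k=b'}-f|_{x_k=b}=g|_{x_i=c}-g|_{x_i=1}.
$$

The left side has finite top by (b) and (4). We can therefore fix $x_i\in\{1,c\}$ so that $\tau=\operatorname{top}g|_{x_j=a_0}$ is finite.

For $0\le r\le\rho$, put $g_r=\ell_{j,a_{\rho+1}}-\ell_{j,a_r}$. By (a),

$$
g_r|_{x_k=b'}-g_r|_{x_k=b}=g|_{x_j=a_{\rho+1}}-g|_{x_j=a_r}.
$$

Applying (b) and (4) to both sides gives

$$
\operatorname{top}g_r|_{x_k=b}=\tau-w_j(a_r)+w_j(a_0).
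$$

These $\rho+1$ numbers are distinct. Each corresponds to the zero set of one of the $H$ denominators $Z_j^h|_{x_k=b}$, so $H\ge\rho+1$.

Functions with distinct finite tops are also linearly independent modulo constants. Modulo constants, the $g_r|_{x_k=b}$ are combinations of the $d$ coordinates of $\kappa_j|_{x_k=b}$, so $d\ge\rho+1$. The two inequalities contradict $\rho=\min(H,d)$.

Finally, with additive positional embeddings, all $I-1$ functions $w^h_{ij}$ take the same number of values as $u_i^h$. This gives the second statement. ∎

## D Proof of Theorem 2

We first treat binary sequences. Write $\Delta_jE=E|_{x_j=1}-E|_{x_j=0}$.

**Lemma 2 (Constant residue).** *Let $I\ge50$ and $E:\{0,1\}^I\to\mathbb R$. Suppose that $\Delta_jE=P_j/Z_j$ for every $j$, where $P_j$ and $Z_j>0$ are affine in $x_{-j}$. If $Z_i$ depends on every position other than $i$, then $P_i\in\operatorname{span}(1,Z_i)$.*

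*Proof.* Let $p_{jm}$ and $z_{jm}$ be the coefficients of $x_m$ in $P_j$ and $Z_j$. The affine function $M_{jk}=p_{jk}Z_j-z_{jk}P_j$ depends on neither $x_j$ nor $x_k$. The equation $\Delta_k\Delta_jE=\Delta_j\Delta_kE$ becomes

$$
M_{jk}\,Z_k^0Z_k^1=M_{kj}\,Z_j^0Z_j^1, \tag{5}
$$

where a superscript gives the value of the other position in the pair. Lemma 1 with $N=3$ makes (5) a polynomial identity after freezing. We may rescale any pair $(P_j,Z_j)$ by a positive constant.

Write $z_m=z_{im}\ne0$ and $\lambda_m=p_{im}/z_m$ for $m\neq i$. Suppose the $\lambda_m$ are not all equal. The coefficient of $x_m$ in $M_{ij}$ is $z_jz_m(\lambda_j-\lambda_m)$. Throughout, $S$ denotes $Z_i^U$ for the current set $U$.

**Case 1: No value is shared by all but at most ten of the $\lambda_m$.** For any pair of positions, apply Lemma 1 to their four functions $P$ and $Z$, with $J$ consisting of the pair and $i$. The set $U$ omits at most ten positions other than $i$, so $\lambda$ is not constant on $U$.

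Consider the pair $(i,j)$. The form $M_{ij}^U$ is not a multiple of $S$. Hence neither of the non-proportional irreducible polynomials $Z_i^0,Z_i^1$ divides $M_{ij}$. Unique factorization in (5) gives $\{Z_j^0,Z_j^1\}=\{cZ_i^0,cZ_i^1\}$. The constant $c>0$ is determined by the linear parts, so it is the same for all frozen values.

Rescale so that $c=1$. Then $M_{ji}=M_{ij}$, $z_{ji}=\epsilon_jz_j$ for a sign $\epsilon_j$, and $z_{jm}=z_m$ for all $m\ne i,j$. Comparing coefficients in $M_{ji}=M_{ij}$ gives

$$
p_{jm}=z_m(\epsilon_j\lambda_m+c_j)\qquad(m\ne i,j)
$$

for some constant $c_j$.

Now consider a pair $j,k\ne i$. The cubic terms of (5) give $M_{jk}^U=M_{kj}^U$, that is,

$$
\epsilon_jz_k(\lambda_k-\lambda_m)=\epsilon_kz_j(\lambda_j-\lambda_m)\qquad(m\in U).
$$

Using two different values of $\lambda_m$, we get $\epsilon_jz_k=\epsilon_kz_j$ and then $\lambda_j=\lambda_k$. This holds for all $j,k$, a contradiction.

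**Case 2: $\lambda_m$ differs from some value $\lambda$ exactly on a set $B$ with $1\le|B|\le10$.** Subtract $\lambda x_i$ from $E$, so that $P_i$ has support $B$. Fix $k\in B$. For $j\notin B\cup\{i\}$, apply Lemma 1 to the six functions at $i,j,k$, with $J=B\cup\{i,j\}$. This gives a set $U=U_j$ that omits at most 24 positions.

For the pair $(i,j)$ we have $M_{ij}=-z_jP_i$. Choose frozen values with $P_i\ne0$. Factoring (5) and rescaling as before gives $Z_j^U=S$, $M_{ji}^U=0$, and $z_{ji}=\epsilon z_j$ for a sign $\epsilon$. For arbitrary frozen values, the quadratic terms of (5) now give $M_{ji}=M_{ij}$. Hence $P_j=\epsilon P_i+cZ_j$ for some $c$, and

$$
M_{jk}^U=\epsilon p_{ik}S\ne0.
$$

For the pair $(j,k)$, the left side of (5) is nonzero and is divisible by a quadratic. Thus $S'=Z_k^U\ne0$. The cubic terms give $\epsilon p_{ik}S(S')^2=M_{kj}^US^2$. So $S'$ and $M_{kj}^U$ are both nonzero multiples of $S$. In coefficients, there is $c_j'\ne0$ such that

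$$
z_{km}\ne0,\qquad p_{kj}z_{km}-z_{kj}p_{km}=c_j'z_{km}\qquad(m\in U_j). \tag{6}
$$

Write $\mu_m=p_{km}/z_{km}$ when $z_{km}\ne0$. If $z_{kj}\ne0$, then (6) says that $\mu$ is constant on $U_j$, with a value different from $\mu_j$.

Choose any $j_0\notin B\cup\{i\}$, then $j_1\in U_{j_0}$, and then $j_2\in U_{j_1}$. By (6), $z_{kj_1}$ and $z_{kj_2}$ are nonzero. Since $I>48$, some $m$ lies in $U_{j_1}\cap U_{j_2}$. The first set gives $\mu_m=\mu_{j_2}$, and the second gives $\mu_m\ne\mu_{j_2}$. This is a contradiction. ∎

*Proof of Theorem 2.* Suppose that at each position either $u_i$ is constant or the head is idle. Then all log-odds are additive. All mixed differences of $\log p$ in three distinct positions therefore vanish, and $p$ is pairwise.

Otherwise, fix a position $i$ at which $u_i$ is not constant and the head is not idle.

**Step 1: The logits at $i$.** Write a log-odds at $i$ as $P/Z_i$, absorbing the bias into $P$. Restrict position $i$ to the two tokens involved. Restrict every other position to two tokens with different values of $u_i$. By Lemma 2, the ratio of the increments of $P$ and $Z_i$ is the same at all positions other than $i$.

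Changing the chosen pair at one position at a time shows that this ratio is one constant $\lambda$ for all choices. Switches between tokens with different values of $u_i$ connect the vocabulary, so $P-\lambda Z_i$ is constant. Hence

$$
\ell_{i,a'}-\ell_{i,a}=\text{const}+(\gamma_{a'}-\gamma_a)/Z_i \tag{7}
$$

for a vector $(\gamma_a)$, which is not constant because the head is not idle.

**Step 2: The denominators.** Fix $k\ne i$ and tokens $b,b'$, and write $\ell_{k,b'}-\ell_{k,b}=P/Z_k$. Let $P^a$ and $Z_k^a$ denote restrictions to $x_i=a$, and let $Z_i^b$ denote restriction to $x_k=b$. Identity (2) reads

$$
(\gamma_{a'}-\gamma_a)\Big(\frac1{Z_i^{b'}}-\frac1{Z_i^{b}}\Big)=\frac{P^{a'}}{Z_k^{a'}}-\frac{P^{a}}{Z_k^{a}}. \tag{8}
$$

Suppose $\gamma_a\ne\gamma_{a'}$ and $u_i(b)\ne u_i(b')$. Apply Lemma 1 to $Z_i,Z_k,P$, with $N=4$ and $J=\{i,k\}$. The set $U$ is nonempty. For all frozen values, the left side of (8) has poles on two distinct hyperplanes, so

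$$
\{Z_k^a,Z_k^{a'}\}=\{cZ_i^b,cZ_i^{b'}\}.
$$

The factor $c>0$ is fixed by the linear parts. The matching is fixed by the signs of the constants $Z_k^{a'}-Z_k^a$ and $Z_i^{b'}-Z_i^b$. The identity therefore holds on all of $[D]^{I-2}$, and $c$ does not depend on the four tokens. Rescale so that $c=1$.

The left set does not involve $b,b'$, so $u_i$ takes exactly two values. Tokens with different $\gamma_a$ give different members of one two-element set, so $\gamma_a$ also takes exactly two values.

Let $A$ be the set on which $u_i$ is larger, and let $\chi=\mathbf 1_A$. For some $\alpha>0$ and $s_m>0$, we have shown that

$$
Z_i=\alpha+\sum_{m\ne i}s_m\chi(x_m),\qquad
Z_k=\alpha+\sum_{m\ne i,k}s_m\chi(x_m)+s_k\chi'(x_i), \tag{9}
$$

where $\chi'$ is the indicator of a level set of $(\gamma_a)$. All context weights at position $k$ are positive multiples of $u_k$, so $\chi'=\chi$. Thus $\gamma_a=\text{const}+\gamma\chi(a)$ with $\gamma\ne0$.

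**Step 3: The other logits.** In (8), take $a\notin A$, $a'\in A$, and arbitrary $b,b'$. With $\gamma'=\gamma(\chi(b')-\chi(b))$, it becomes

$$
(P^{a'}-\gamma')/Z_k^{a'}=(P^a-\gamma')/Z_k^a .
$$

The common value equals $(P^{a'}-P^a)/(Z_k^{a'}-Z_k^a)$, which is a constant. Varying $a$ and $a'$ one at a time shows that it is the same constant for all of them. Therefore

$$
\ell_{k,b'}-\ell_{k,b}=\text{const}+\gamma\,(\chi(b')-\chi(b))/Z_k .
$$

This has the form (7), so Step 2 also applies with $k$ in place of $i$. For $m\ne i,k$, it shows that $Z_m$ is proportional to $Z_k$ with the term $s_m\chi(x_m)$ replaced by $s_m\chi(x_k)$. Compare this with (9) for $Z_m$. The constant terms show that the factor is one, and the coefficients of $\chi(x_k)$ give $s_m=s_k$.

After dividing $\alpha$ and $\gamma$ by the common value of the $s_m$, the log-odds at every position $k$ are

$$
\text{const}+\frac{\gamma\,(\chi(b')-\chi(b))}{\alpha+\sum_{m\ne k}\chi(x_m)} .
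$$

These are the log-odds of the stated law. The claims about the weights follow from (9). ∎

## E Proof of Theorem 3

*Proof.* In a position-free model, the logits are functions of the context counts $n\in\mathcal A_{I-1}$. Each head contributes $P(n)/Z(n)$, where $P$ is affine and vector-valued, and $Z$ is affine and positive on $\Sigma_{I-1}$.

Conversely, every such ratio is a head when $\delta_a=e_a$. Write $Z=\sum_az_an_a$ with $z_a>0$, and $P=\sum_an_aP_a$. For small $\eta>0$, use weights $z_a-\eta$, mask weight $(I-1)\eta$, values $P_a/(z_a-\eta)$, and mask value zero. One-hot token embeddings realize these choices.

**Step 1: Sufficiency.** Let $E$ be as in (3). The vector $(E(n+e_a)-E(n+e_1))_a$ is an affine function plus a sum of such ratios. Combine the ratios with proportional nonconstant denominators. Each combined ratio either has a pole and uses one head, or is constant and joins the bias. The affine function needs a head only when $Q$ is not affine. So the cost of $E$ is a sufficient number of heads.

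**Step 2: Separating the heads.** Now suppose the model is compatible. Write $\omega_{ab}=\ell_a-\ell_b$ and

$$
\Omega_{abc}(m)=\omega_{ab}(m+e_c)+\omega_{bc}(m+e_a)+\omega_{ca}(m+e_b). \tag{10}
$$

By (2), $\Omega_{abc}$ vanishes at the integer points of $\Sigma_{I-2}$. Clearing denominators gives a polynomial of degree at most $3H\le I-2$. A polynomial of degree at most $N$ that vanishes at the integer points of $\Sigma_N$ vanishes on $\mathcal A_N$ (Chung and Yao, 1977). Hence $\Omega_{abc}=0$ on $\mathcal A_{I-2}$.

Every nonconstant denominator is a positive multiple of $u\cdot n+t$, for a unique $u$ with $\min u=0$ and $\max u=1$, and a unique $t>0$. Call $u$ the *direction* of the head and $t$ its *offset*.

The heads of direction $u$ contribute poles to (10) only on hyperplanes $u\cdot m+t'=0$ with $t'>0$. Different directions give different hyperplanes, so the contribution of each direction has no poles. It is a sum of differences $\ell_a(m+e_c)-\ell_a(m+e_b)$ of single heads, each of which has negative degree. It is therefore zero. Thus each direction satisfies $\Omega=0$ by itself, and so does the remaining affine part.

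Write the affine part as $An+\theta$. For it, $\Omega=0$ says that $A-A^\top$ sums to zero around every triangle. So $A_{ab}-A_{ba}=c_a-c_b$ for some vector $c$, and $W_{ab}=A_{ab}-c_a$ is symmetric. These logits come from $Q(n)=\frac12n^\top Wn$ plus a linear term. If no head has a constant denominator, then $Q$ is affine.

**Step 3: One direction.** Fix a direction $u$. Relabel the tokens so that $u_1=0$ and $u_2=1$. Use the coordinates $s=u\cdot n$ and $n_3,\dots,n_D$. Adding token $a$ acts as the shift $T_a$ that adds $u_a$ to $s$ and, if $a\ge3$, adds one to $n_a$. In particular, $T_1$ is the identity.

Let $\mathcal R$ be the ring of finite real combinations of symbols $X^t$, $t\in\mathbb R$. It is an integral domain, because lowest exponents add under multiplication. Define an injective linear map $r\mapsto[r]$ by $[X^t]=1/(s+t)$.

Up to a constant, which we move to the affine part, the contribution of this direction to $\omega_{a1}$ is

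$$
f_a=[r_a]+\sum_{c\ge3}n_c[r_{ac}].
$$

The exponents of $r_a$ and $r_{ac}$ lie in the set $\mathcal T$ of offsets of this direction.

The equation $\Omega_{a21}=0$ reads $(T_2-1)f_a=(T_a-1)f_2$. In the fraction field of $\mathcal R$, put $g=r_2/(X-1)$ and $g_c=r_{2c}/(X-1)$ for $c\geq 3$, with $g_1=g_2=0$. Comparing coefficients gives

$$
r_{ac}=(X^{u_a}-1)g_c,\qquad r_a=(X^{u_a}-1)g+X^{u_a}g_a. \tag{11}
$$

*Suppose some $u_a$ is irrational.* We claim that if $r=(X-1)f$ and $r'=(X^{u_a}-1)f$ lie in $\mathcal R$, then so does $f$. Reduce the exponents modulo one in $(X^{u_a}-1)r=(X-1)r'$. The reduction of $r$ is finitely supported and invariant under an irrational rotation, so it is zero. Hence $X-1$ divides $r$, as claimed. By (11), we get first $g_c\in\mathcal R$ for all $c$ and then $g\in\mathcal R$. Set $G=[g]$.

*Suppose $u=\sigma/M$, where the integers $\sigma_a$ have greatest common divisor one.* Put $Y=X^{1/M}$. The polynomials $Y^{\sigma_a}-1$ generate the ideal $(Y-1)$ of $\mathbb R[Y]$. So (11) gives first $(Y-1)g_c\in\mathcal R$ and then $(Y-1)^2g\in\mathcal R$.

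Also $(Y^M-1)g=r_2\in\mathcal R$, and the greatest common divisor of $(Y-1)^2$ and $Y^M-1$ is $Y-1$. Hence $(Y-1)g\in\mathcal R$. The second equation of (11) now gives $g_a\in\mathcal R$ for all $a$. Write $(Y-1)g=\sum_t\gamma_tX^t$ and set

$$
G(s)=M\sum_t\gamma_t\,\psi(Ms+Mt).
$$

In both cases $G(s+u_a)-G(s)=[(X^{u_a}-1)g]$. By (11), the function

$$
E^u=G(s)+\sum_{c\ge3}n_c[g_c]
$$

satisfies $(T_a-1)E^u=f_a$ for every $a$. The ring elements used in $E^u$ are quotients of $r_2$ or $r_{2c}$ by elements with lowest exponent zero. Their exponents are therefore positive, and $E^u$ has the form (3).

Adding $Q$ and all the $E^u$ gives an attention energy whose differences equal the $\omega_{ab}$ identically. Each of their polar hyperplanes is the zero set of a nonconstant denominator. So the cost is at most $H$, which proves part 1.

**Step 4: Counting levels.** Suppose the model is reduced. Then $g$ and the $g_c$ are not all zero. Let $f$ be a nonzero $g_c$ if there is one, and let $f=g$ otherwise. By (11),

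$$
V=\operatorname{span}\{(X^{u_a}-1)f:a\in[D]\}\subseteq\operatorname{span}\{X^t:t\in\mathcal T\}.
$$

The dimension of $V$ is one less than the number of values of $u$. So $u$ takes at most $|\mathcal T|+1\le H+1$ values.

Suppose it takes $H+1$ values $0=v_0<\dots<v_H=1$. Then all heads have direction $u$, and the inclusion above is an equality. If $f\in\mathcal R$, the coefficients of every element of $V$ would sum to zero, which is impossible. Hence all $g_c$ vanish and $f=g$.

Let $t_0$ be the lowest exponent of $(1-X)g$. For $j<H$, the element $(X^{v_j}-X)g\in V$ has lowest exponent $t_0+v_j$. These $H$ exponents exhaust $\mathcal T$, so the element with $j=H-1$ is a monomial. Thus $g=cX^{t_0}/(X^\eta-1)$, where $c\neq 0$ and $\eta=1-v_{H-1}$.

Since $(X^{v_j}-1)g\in\mathcal R$, reducing exponents modulo $\eta$ shows that each $v_j$ is a multiple of $\eta$. The element $(X-1)g$ has $1/\eta$ terms, so $1/\eta\le H$. It follows that $v_j=j/H$ and that $G$ is a single digamma term. ∎

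## F Proof of Theorem 4

*Proof.* For all lengths at once, the logits are

$$
\ell(n)=\theta+\sum_h\frac{A_hn+a_h}{w^h\cdot n+t_h},
$$

where $t_h>0$ is the mask weight and $a_h$ is a fixed vector. Rescale the heads so that proportional weight vectors are equal. We regard (10) as a rational function on $\mathbb R^D$.

**Step 1: Expanding at infinity.** Let $\Omega^w$ be the contribution of the heads with weight vector $w$, and put $s=w\cdot m$. For large $m$, it expands into homogeneous terms of degrees $-1,-2,\dots$, each a polynomial divided by a power of $s$. The expansion is uniform over directions in the nonnegative orthant. A nonzero term has negative degree, so it has a pole on $s=0$. Terms that belong to different weight vectors therefore cannot cancel.

Let $w$ be visible, with at least $H+2$ values. We claim that some $\Omega^w_{abc}$ has a nonzero term of degree at least $-H-1$. Suppose not. In the rest of this step, $h$ runs over the heads with weight vector $w$.

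By visibility, there is $\xi$ with $w\cdot\xi=0$ and $\sum_hA_h\xi\notin\mathbb R\mathbf 1$. Put $\zeta_h=A_h\xi$ and $\zeta(z)=\sum_h\zeta_he^{t_hz}$. Differentiating along $\xi$ gives

$$
\partial_\xi\Omega^w_{abc}=\sum_h\sum_{\mathrm{cyc}}\frac{\zeta_{ha}-\zeta_{hb}}{s+t_h+w_c},
$$

where the inner sum is over cyclic permutations of $(a,b,c)$. By assumption, the coefficients of $s^{-1},\dots,s^{-H-2}$ vanish. Equivalently, as $z\to0$,

$$
\sum_{\mathrm{cyc}}\big(\zeta_a(z)-\zeta_b(z)\big)e^{w_cz}=O(z^{H+2}).
$$

Relabel so that $w_1\ne w_2$, and use the triples $(a,2,1)$. Dividing by $e^{w_2z}-e^{w_1z}$ gives

$$
\zeta_a(z)-\zeta_1(z)=g(z)\,\frac{e^{w_az}-e^{w_1z}}z+O(z^{H+1})
$$

for a power series $g$ that does not depend on $a$. Since $\zeta(0)\notin\mathbb R\mathbf 1$, we have $g(0)\ne0$.

Divide by $g$ and compare the coefficients of $z^0,\dots,z^H$. The vectors $(w_a^r)_{a\in[D]}$, for $0\le r\le H+1$, all lie in the span of $\mathbf 1$ and the $\zeta_h$. This span has dimension at most $H+1$. But these $H+2$ vectors are independent by the Vandermonde determinant. The claim follows.

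**Step 2: The lower bound.** By Step 1, some $\Omega_{abc}$ has a leading homogeneous term of degree at least $-H-1$. This term is nonzero at some interior point $\mu$ of $\Sigma_1$. So there are $c_0,\eta>0$ such that, for large $I$, $\Omega_{abc}$ has constant sign and absolute value at least $c_0I^{-H-1}$ at all points of $\Sigma_{I-2}$ within distance $\eta I$ of $(I-2)\mu$. This region contains an integer grid

$$
m_0+r(e_a-e_c)+r'(e_b-e_c),\qquad 0\le r,r'<L,
$$

with $L$ at least a fixed positive multiple of $I$.

Suppose $p$ approximates all log-conditionals within $\varepsilon$. It then approximates all log-odds within $2\varepsilon$. Averaging $\log p$ over permutations of the positions preserves this bound and gives a function $\bar E$ of the counts. The errors

$$
\tilde\omega_{ab}(n)=\omega_{ab}(n)-\bar E(n+e_a)+\bar E(n+e_b)
$$

are thus at most $2\varepsilon$ in absolute value. Moreover,

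$$
\Omega_{abc}(m)=\big[\tilde\omega_{bc}(m+e_a)-\tilde\omega_{bc}(m+e_c)\big]-\big[\tilde\omega_{ac}(m+e_b)-\tilde\omega_{ac}(m+e_c)\big].
$$

Sum this over the grid. The first bracket telescopes in $r$ and the second in $r'$, so $c_0L^2I^{-H-1}\le8L\varepsilon$. This proves part 1.

**Step 3: The upper bound.** Choose distinct $t_1,\dots,t_H>0$, with Lagrange basis polynomials $L_1,\dots,L_H$. Define $\zeta_h\in\mathbb R^D$ by $\zeta_{ha}=\int_0^{w_a}L_h(t)\,dt$, and take $\delta_a=e_a$. Give head $h$ the weights $w$, the mask weight $t_h$, the value $\zeta_h/w_b$ at token $b$, and the mask value zero. With $s=w\cdot n$, the logits are

$$
\ell_a=(I-1)\int_0^{w_a}\sum_h\frac{L_h(t)}{s+t_h}\,dt .
$$

The integrand interpolates $t\mapsto1/(s+t)$ at $H$ points, so its error is $O(s^{-H-1})$ for bounded $t$. Since $s\ge(I-1)\min_aw_a$, we have, uniformly over contexts,

$$
\ell_a=(I-1)\log(s+w_a)-(I-1)\log s+O(I^{-H}).
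$$

Apart from the error term, these are logits of $p(x)\propto(\sum_jw_{x_j})^{I-1}$. Hence $\varepsilon_I=O(I^{-H})$. Finally, $\sum_h\zeta_h=w$, so the limiting logits are $w/(w\cdot\mu)$, and $w$ is visible. ∎
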